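\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Zero-Error Distributed Source Coding of Connected Soft Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the compression of a Soft Random Geometric Graph (SRGG) by $L$ separate encoders, each observing the neighbourhoods of a fixed block of $n/L$ nodes, when every graph must be decoded without error. We work in dimension $d\ge2$, with a continuous non-increasing connection function of finite mean edge length, connection range $s\to0$ and mean degree $\Delta\gg\log n$. For every $L$ dividing $n$ we determine the region of expected rates to leading order. The least total length is asymptotic to the entropy if and only if $2\Delta/L-\ln\ln(1/s)\to+\infty$. It is asymptotic to the entropy of an Erd\H{o}s--R\'enyi graph of the same density if and only if $L\gg\Delta$. The excess is governed by the density of finite clusters in a bipartite percolation model, whose high-intensity asymptotics we establish.
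\end{abstract}

\section{Introduction}

The topology of a large wireless network is seldom known in one place. It has to be assembled from reports, each describing the links of some of the devices. Links mostly join nearby devices, so a description that exploits the geometry can be far shorter than a list of edges. A standard model for this situation is the \textit{Soft Random Geometric Graph} (SRGG), in which two randomly placed nodes are linked with a probability that depends on their distance \cite{penrose2016}.

The entropy of such graphs has been studied for dense graphons \cite{janson}, for soft connection functions \cite{bd-geom} and for the hard disc model \cite{vcb}. Distributed compression of sparse non-spatial graphs was treated in \cite{da}. The closest work to ours is that of Baker and Dettmann \cite{bd}. They divide the nodes of an SRGG among a fixed number of encoders and find the Slepian--Wolf region above the connectivity threshold. Their codes use random binning, so the decoder occasionally fails.

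A single encoder can avoid all errors at no leading-order cost by using a variable-length code. We ask among how many encoders the network can be divided before this stops being true. Zero-error coding of correlated memoryless sources is a classical subject \cite{wits,ao,koulgi}, and there the Slepian--Wolf rates are generally out of reach. For graphs, the case of one encoder per node is the referee model of \cite{becker}. In that model Montealegre et al.\ \cite{mprt} reconstruct hereditary classes by hashing, and construct a set of graphs for which deterministic protocols need much longer messages than randomised ones. Those results concern worst-case lengths up to constant factors. We know of no previous work on zero-error distributed coding of the SRGG.

The answer depends on the bipartite graph between two blocks, which is the part of the network that two encoders both see. Suppose that it has isolated edges $ij$ and $i'j'$, and replace them by $ij'$ and $i'j$. The new network is geometrically implausible. Yet to each encoder the change looks like a relabelling of the other block, so both views are exactly as likely as before. A zero-error code must pay to distinguish all such rewirings. The same exchange of isolated edges is the main obstruction to recovering an i.i.d.\ random matrix from its unordered rows and columns \cite{adv,bkst}. We show that rewiring components accounts for the entire leading-order cost of zero-error coding.

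Under the conditions in the abstract, stated fully in Assumption~\ref{ass}, we prove the following.
\begin{enumerate}
\item In the bipartite random connection model at high intensity, almost all finite clusters that contain an edge are isolated edges.
\item For every number $L$ of equal blocks, the zero-error rate region has, to leading order, the shape found in \cite{bd}, with an extra percolation term added to the entropy rate.
\item The extra term becomes significant at the sharp threshold $L\sim2\Delta/\ln\ln(1/s)$, and we find its value throughout the critical window.
\end{enumerate}
Section~\ref{sec:model} sets out the model and the coding problem. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists some open questions.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Soft Random Geometric Graphs}

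We write $\log$ and $\ln$ for the binary and natural logarithms, and $h_2$ for the binary entropy function.

\begin{definition}[Soft Random Geometric Graph]
Let $Z=(Z_1,\dots,Z_n)$ be i.i.d.\ uniform points of a compact set $\K\subset\R^d$ of volume one. Fix $p:[0,\infty)\to[0,1]$ and a range $s=s(n)>0$. The SRGG $G_n$ is the graph on $[n]$ whose edge indicators $X_{ij}=X_{ji}$ are, given $Z$, independent with means $p(\|Z_i-Z_j\|/s)$.
\end{definition}

The following is assumed throughout.

\begin{assumption}
\label{ass}
The dimension is $d\ge2$, and the points of $\K$ within distance $r$ of its complement have volume $O(r)$. The function $p$ is continuous and non-increasing, with $p(0)>0$ and $\int_0^\infty r^dp(r)\,dr<\infty$. Finally, $s\to0$ and $ns^d/\log n\to\infty$.
\end{assumption}

These conditions give $p(r)=O(r^{-d-1})$, so the constants
\[
c:=\int_{\R^d}p(\|x\|)\,dx,\qquad h^*:=\int_{\R^d}h_2(p(\|x\|))\,dx
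\]
are finite and positive. We put
\[
\Delta:=cns^d,\qquad \ell:=\log(1/s^d).
\]
Thus $\Delta$ is the asymptotic mean degree, and about $\ell$ bits locate a node to within the connection range. The entropy satisfies
\begin{equation}
\label{eq:entropy}
H(G_n)=(1+o(1))\binom n2s^dh^*.
\end{equation}
This is \cite[Theorem 1]{bd}. Our hypotheses differ slightly, so we recall its derivation in Section~\ref{sec:pair}.

\subsection{Zero-Error Codes}

Let $L=L(n)$ divide $n$, and split $[n]$ into consecutive blocks $V_1,\dots,V_L$ of size $N=n/L$. As in \cite{bd}, encoder $l$ observes
\[
B_l(G_n):=(X_{ij}:i\in V_l,\ j\ne i).
\]
The positions are not observed.

\begin{definition}[Zero-Error Code]
A zero-error code is a tuple of maps $\phi_1,\dots,\phi_L$, each taking values in a prefix-free set of binary strings, such that $G\mapsto(\phi_l(B_l(G)))_{l\in[L]}$ is injective on the set of all graphs on $[n]$. The rate of encoder $l$ is
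\[
R_l:=\frac{L}{n(n-1)s^d}\,\E|\phi_l(B_l(G_n))|.
\]
We denote by $T(n,L)$ the infimum of $\sum_l\E|\phi_l(B_l(G_n))|$ over zero-error codes.
\end{definition}

The normalisation is that of \cite{bd}. If $0<p<1$ on some interval $(0,r_0)$, as for Rayleigh fading, then every graph has positive probability. Injectivity then says precisely that the error probability is zero.

\subsection{The Bipartite Random Connection Model}

Let $\mu>0$, and take two independent Poisson processes of intensity $t=\mu/c$ on $\R^d$, called types 1 and 2. Join points $x,y$ of opposite types independently with probability $p(\|x-y\|)$. This is a soft version of the AB model of \cite{iy,penrose2014}, and its mean degree is $\mu$. Its connected components are called clusters.

\begin{definition}[Cluster Density]
For an edge $e$, let $m(e)\in\{1,2,\dots,\infty\}$ be the number of edges in its cluster. For a bounded Borel set $D$, let $E_D$ be the set of edges whose type 1 endpoint lies in $D$. By stationarity there is a number $\theta(\mu)$ such that, for every $D$,
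\begin{equation}
\label{eq:theta}
\E\sum_{e\in E_D}\frac1{m(e)}=\theta(\mu)\,ct^2\vol(D).
\end{equation}
\end{definition}

Since $\E|E_D|=ct^2\vol(D)$, the quantity $\theta(\mu)$ is the number of finite clusters per edge, not counting isolated points.

\section{Main Results}
\label{sec:results}

We begin with the behaviour of the cluster density.

\begin{theorem}[Cluster Density]
\label{thm:theta}
Under Assumption~\ref{ass}, $e^{-2\mu}\le\theta(\mu)\le(1+e^{-2\mu})/2$ for all $\mu>0$. Moreover,
\[
\theta(\mu)=(1+o(1))\,e^{-2\mu}\qquad\text{as }\mu\to\infty.
\]
\end{theorem}

This is a bipartite counterpart of Penrose's theorem that finite clusters at high intensity are typically single points \cite{penrose1991}. A node of $G_n$ has about $\Delta/L$ neighbours in each other block, so the relevant value of $\mu$ is $\Delta/L$.

\begin{theorem}[Zero-Error Rate Region]
\label{thm:region}
Under Assumption~\ref{ass}, let $L=L(n)$ be any divisor of $n$, and set
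\[
h_n:=h^*+c\,\theta(\Delta/L)\,\ell.
\]
There is a sequence $\epsilon_n\to0$ for which the following hold.
\begin{enumerate}
\item If $(R_1,\dots,R_L)$ satisfies
\begin{equation}
\label{eq:region}
\sum_{l\in\Lambda}R_l\ge\frac{|\Lambda|^2}{L}\frac{h_n}{2}\qquad\text{for all }\Lambda\subseteq[L],
\end{equation}
then some zero-error code has rates at most $R_l+\epsilon_nh_n$, $l\in[L]$.
\item If a zero-error code has rates $(R_l)$, then $(R_l+\epsilon_nh_n)$ satisfies \eqref{eq:region}.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $L$ we have $h_n\to h^*$. The whole region of \cite[Theorem 3]{bd} is therefore attained, in expected length, with no errors at all.
\end{remark}

\begin{remark}
\label{rem:side}
The proof shows that part 2 remains true if each encoder is told the positions of its own nodes and the decoder is told all positions, provided that every graph must still be decoded correctly.
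\end{remark}

Together, the two theorems answer our question.

\begin{theorem}[Threshold for the Number of Encoders]
\label{thm:threshold}
Under Assumption~\ref{ass}, for any divisor $L=L(n)$ of $n$,
\begin{equation}
\label{eq:ratio}
\frac{T(n,L)}{H(G_n)}=(1+o(1))\Big(1+\frac{c}{h^*}\,\theta(\Delta/L)\,\ell\Big).
\end{equation}
In particular, with $x_n:=2\Delta/L-\ln\ell$:
\begin{enumerate}
\item $T(n,L)\sim H(G_n)$ if and only if $x_n\to+\infty$.
\item The ratio \eqref{eq:ratio} tends to $1+ce^{-x}/h^*$ if $x_n\to x\in\R$, and to infinity if $x_n\to-\infty$.
\item $T(n,L)$ is asymptotic to the entropy of the Erd\H{o}s--R\'enyi graph with the same edge probability if and only if $L/\Delta\to\infty$.
\end{enumerate}
\end{theorem}

Note that $\ln\ell=\ln\ln(1/s)+O(1)$. In the last regime, the geometry gives no leading-order saving.

\section{Proofs}
\label{sec:proofs}

\subsection{Theorem~\ref{thm:theta}}

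Let $S^r$ be the closed $r$-neighbourhood of a set $S$, and let $v(r)$ be the volume of a ball of radius $r$. For non-empty compact $S$, the Brunn--Minkowski inequality \cite{gardner} gives
\begin{equation}
\label{eq:bm}
\vol(S^r)^{1/d}\ge\vol(S)^{1/d}+v(r)^{1/d}.
\end{equation}
For finite $X\subset\R^d$, put $g_X(u):=1-\prod_{x\in X}(1-p(\|u-x\|))$. The first lemma says that three or more points are strictly harder to isolate than two.

\begin{lemma}
\label{lem:geom}
There are $\varepsilon,\gamma>0$, with $p(3\varepsilon)>0$, such that all finite non-empty $X,Y\subset\R^d$ with $|X|+|Y|\ge3$ satisfy
\[
J(X,Y):=\int_{\R^d\setminus Y^\varepsilon}g_X+\int_{\R^d\setminus X^\varepsilon}g_Y\ \ge\ 2c+\gamma.
\]
\end{lemma}

\begin{proof}
By continuity, $b:=c-\int p(\|u\|)^2du$ is positive. Choose $\rho>0$ with $p(3\rho)>0$ and $v(3\rho)\le b/4$, and let $\varepsilon\le\rho$.

Suppose first that both sets have diameter at most $2\rho$. One of them, say $X$, contains two points $x,x'$. By Cauchy--Schwarz,
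\[
\int g_X\ge2c-\int p(\|u-x\|)\,p(\|u-x'\|)\,du\ge c+b.
\]
Also $\int g_Y\ge c$, and $X^\varepsilon,Y^\varepsilon$ each have volume at most $v(3\rho)$. Hence $J\ge2c+b/2$.

Now suppose that $X$, say, has diameter greater than $2\rho$. Define
\[
\Psi(S):=\int_{\R^d\setminus S}p(\varepsilon+\dist(u,S))\,du.
\]
We have $g_X(u)\ge p(\varepsilon+\dist(u,X^\varepsilon))$. This lower bound equals $p(\varepsilon)$ on $X^\varepsilon$ and never exceeds $p(\varepsilon)$. The first integral in $J$ is therefore at least $\Psi(X^\varepsilon)+p(\varepsilon)(\vol X^\varepsilon-\vol Y^\varepsilon)$. Adding the symmetric bound gives
\[
J\ge\Psi(X^\varepsilon)+\Psi(Y^\varepsilon).
\]

By \eqref{eq:bm}, $\vol(S^r\setminus S)\ge v(r)$ for every non-empty compact $S$. If $S$ has diameter greater than $2\rho$, then $\vol(S^\rho)\ge2v(\rho)$. For $r\ge\rho$, apply \eqref{eq:bm} to $S^\rho$ with radius $r-\rho$. Since $a\mapsto(a^{1/d}+v(r-\rho)^{1/d})^d-a$ is non-decreasing, we obtain
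\begin{align*}
\vol(S^r\setminus S)-v(r)&=\vol(S^r\setminus S^\rho)+\vol(S^\rho\setminus S)-v(r)\\
&\ge v(1)\big[(r+(2^{1/d}-1)\rho)^d-r^d-\rho^d\big].
\end{align*}
The last expression vanishes at $r=\rho$ and is strictly increasing in $r$, because $d\ge2$. Let $\gamma_0>0$ be its value at $r=2\rho$.

For $0<\tau\le p(\varepsilon)$, let $r_\tau$ be the largest $r$ with $p(\varepsilon+r)\ge\tau$. Then $\Psi(S)=\int_0^{p(\varepsilon)}\vol(S^{r_\tau}\setminus S)\,d\tau$, and $r_\tau\ge2\rho$ whenever $\tau\le p(3\rho)$. Consequently
\[
J\ge2\int p(\varepsilon+\|u\|)\,du+p(3\rho)\gamma_0.
\]
The integral tends to $c$ as $\varepsilon\to0$, so a small enough $\varepsilon$ proves the lemma.
\end{proof}

We use the Mecke formula \cite[Theorem 4.4]{lp}. It expresses an expected sum over tuples of distinct Poisson points as an integral against the intensity, with the points of the tuple added to the process.

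\begin{proof}[Proof of Theorem~\ref{thm:theta}]
By the Mecke formula, the two ends of a typical edge have independent Poisson$(\mu)$ numbers of further neighbours. Isolated edges therefore contribute exactly $e^{-2\mu}$ to $\theta(\mu)$. Every other edge has $m(e)\ge2$, which gives the two inequalities.

For the asymptotics, tile $\R^d$ by a grid of cubic \textit{cells} of diameter $\varepsilon$, with $\varepsilon$ as in Lemma~\ref{lem:geom}. A \textit{site} is a pair consisting of a cell and a type, so each point occupies one site. Fix a site $o$ of type 1, and take $D$ in \eqref{eq:theta} to be its cell. It suffices to show that the expected number of finite clusters that occupy $o$ and have at least three points is $o(e^{-2ct})$ as $t\to\infty$.

A \textit{witness of order $j$} is a set of $j-1$ edges which, when each endpoint is replaced by its site, form a tree on $j$ sites including $o$. Fix such a tree of sites. There are boundedly many ways in which the endpoints can coincide. For each, the Mecke formula bounds the expected number of witnesses by $O(t^{2j})$ times a product over the tree edges, each factor being the supremum of the connection probability between two cells. These suprema are summable over one cell when the other is fixed. Summing over trees leaf by leaf, the expected number of witnesses of order $j$ is $O_j(t^{2j})$.

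\textit{1) Clusters on at most $k$ sites.} Fix $k$, and let $S\ni o$ be a set of at most $k$ sites. Condition on the points in these sites and the edges between them. A cluster occupying exactly $S$ is a component of this finite graph that meets every site of $S$. Consider such a component with at least three points, and let $X,Y$ be its points of types 1 and 2.

The type 1 cells of $S$ lie in $X^\varepsilon$, and its type 2 cells lie in $Y^\varepsilon$. So the number of unrevealed points joined to the component is Poisson with mean at least $tJ(X,Y)$. By Lemma~\ref{lem:geom}, the component is a cluster with conditional probability at most $e^{-(2c+\gamma)t}$. Each such component contains a witness whose set of sites is $S$, and distinct components give distinct witnesses. Summing over $S$, these clusters contribute $O_k(t^{2k}e^{-(2c+\gamma)t})$.

\textit{2) Clusters on more than $k$ sites.} We claim that $k$ can be chosen with the following property. If deterministic points occupying at least $k/2$ cells are added to the model, then the probability that none is joined to an infinite cluster of the original model is $O(e^{-3ct})$, uniformly in their positions and types.

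Call a cell \textit{good} if each of the $3^d$ cells in the cube centred on it contains a point, and the points of that cube induce a connected graph. Otherwise call it \textit{bad}. Within the cube, points of opposite types are joined with probability at least $p(3\varepsilon)>0$. Except with probability exponentially small in $t$, each site of the cube holds between half and twice its mean number of points. By a union bound, with a further exponentially small exception, any two points of the same type then have a common neighbour in the cube.

Hence there is $\beta>0$ such that, for large $t$, a cell is bad with probability at most $e^{-\beta t}$. Decreasing $\beta$, the same bound holds for the probability that an added point has no neighbour among the original points of its cell. Any $j$ cells include at least $j/3^d$ whose cubes are disjoint, so they are all bad with probability at most $e^{-\beta tj/3^d}$. Also, all points in an infinite path of face-adjacent good cells lie in one infinite cluster.

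Fix an integer $R\ge3^{d+1}c/\beta$, and measure distances between cells in the maximum norm of the grid. Take $k$ so large that any $k/2$ cells include $R$ cells at mutual distances greater than $2R+2$. Select an added point in each of these $R$ cells. If a selected point is not joined to an infinite cluster, then one of the following occurs.
\begin{itemize}
\item[(a)] It has no original neighbour in its cell, or there is a bad cell within distance $R$ of its cell.
\item[(b)] In a fixed two-dimensional layer of the grid through its cell, that cell is surrounded by a circuit of at least $R$ bad cells, with diagonal steps allowed.
\end{itemize}
Indeed, if (a) fails then the cell lies in a finite component of good cells in the layer, and planar duality gives (b).

The $R$ events (a) are independent, so all of them occur with probability $O(e^{-\beta Rt})$. By Peierls' counting argument, each event (b) has probability at most
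\[
\sum_{j\ge R}j\,8^je^{-\beta tj/3^d}=O(e^{-\beta Rt/3^d}).
\]
Both bounds are $O(e^{-3ct})$, proving the claim.

A finite cluster that occupies more than $k$ sites, including $o$, contains a witness of order $k$. The endpoints of this witness occupy at least $k/2$ cells, and none is joined to an infinite cluster. Inserting the claim into the Mecke bound for witnesses shows that these clusters contribute $O(t^{2k}e^{-3ct})$. Both contributions are $o(e^{-2ct})$, as required.
\end{proof}

\subsection{Lemmas for Theorem~\ref{thm:region}}
\label{sec:pair}

We first record three estimates for a single edge. The boundary condition gives
\begin{equation}
\label{eq:boundary}
\int_\K\int_{\R^d\setminus\K}p(\|x-y\|/s)\,dy\,dx
=s^d\int p(\|u\|)\vol\{x\in\K:x+su\notin\K\}\,du=O(s^{d+1}).
\end{equation}
Thus $\bar p:=\E X_{12}=(c-O(s))s^d$. The same substitution and dominated convergence give
\begin{equation}
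\label{eq:condent}
H(X_{12}|Z)=(h^*+o(1))s^d.
\end{equation}

Next we discretise the positions, as in \cite{janson,bd}. For $\delta\in(0,1]$, cover $\K$ by $Q=O((\delta s)^{-d})$ disjoint cubic \textit{boxes} of diameter $\delta s$, and let $M_i$ be the box containing $Z_i$. By continuity, $\E[X_{12}|M_1,M_2]=p(r)$ for some $r$ within $2\delta$ of $\|Z_1-Z_2\|/s$. Hence
\begin{equation}
\label{eq:boxes}
H(X_{12}|M_1,M_2)\le s^d\int\sup_{r\ge0:\,|r-\|u\||\le2\delta}h_2(p(r))\,du=:s^d(h^*+\omega(\delta)),
\end{equation}
where $\omega(\delta)\to0$ as $\delta\to0$ by dominated convergence. Since $n\log Q=o(n^2s^d)$, estimates \eqref{eq:condent} and \eqref{eq:boxes} imply \eqref{eq:entropy}.

For the rest of this subsection, $V$ and $V'$ are disjoint sets of $N$ nodes each, where $N$ need not divide $n$. We put
\[
\mu:=cNs^d,\qquad h:=h^*+c\theta(\mu)\ell,\qquad \eta:=\log(2+\mu),
\]
and we \textit{assume that $\mu$ is bounded away from zero}. Then $N\to\infty$, and
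\begin{equation}
\label{eq:small}
N\eta=o(N^2s^dh).
\end{equation}
Indeed, the ratio of the two sides is $c\eta/(\mu h)$, and $h\to\infty$ along any subsequence on which $\mu$ is bounded.

Let $C=(X_{ij})_{i\in V,j\in V'}$, viewed both as a matrix and as a bipartite graph. Let $\kappa$ be the number of its components that contain an edge.

\begin{lemma}
\label{lem:count}
$\E\kappa=N\mu\,(\theta(\mu)+O(s))$.
\end{lemma}

\begin{proof}
Adding or deleting an edge changes $\kappa$ by at most one. Replace the sizes of $V$ and $V'$ by independent Poisson$(N)$ numbers, by adding or removing nodes. This alters $O(\mu\sqrt N)$ edges in expectation, which is $O(N\mu s)$ because $N^{-1/2}=O(s^{d/2})$.

After scaling by $1/s$, the new graph is the bipartite random connection model restricted to $D=\K/s$. Let $\kappa_0$ count the clusters that contain an edge and lie wholly in $D$, and let $F$ count the edges leaving $D$. Both the new value of $\kappa$ and $\sum_{e\in E_D}1/m(e)$ lie between $\kappa_0$ and $\kappa_0+F$. The sum has mean $N\mu\theta(\mu)$ by \eqref{eq:theta}, and $\E F=O(N\mu s)$ by \eqref{eq:boundary}.
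\end{proof}

Once one node of a component is known, the others can be identified cheaply. Given a \textit{marker} $\xi_i\in\R^d$ for each node, put
\[
w_{ij}:=(1+\|\xi_i-\xi_j\|/s)^{-d-1},\qquad W_i:=\sum_{j\in V'}w_{ij}.
\]
For each $i$ there is a prefix-free code on $j\in V'$ with lengths $\lceil\log(W_i/w_{ij})\rceil$. We call its use \textit{naming $j$ from $i$}. If $i\in V'$, the code depends only on the markers of $V'$.

\begin{lemma}
\label{lem:name}
Suppose that $\|\xi_i-Z_i\|\le s$ for all $i$. For $j\in V'$, let $\lambda_j$ be the greatest length needed to name $j$ from a node at distance one or two from it in $C$, or zero if $j$ is isolated. Then $\E\lambda_j=O(\eta)$.
\end{lemma}

\begin{proof}
The triangle inequality gives $w_{jk}\ge w_{ij}w_{ik}$, so $W_i\le W_j/w_{ij}$. Let $sD_j$ be the total Euclidean length of all paths in $C$ that start at $j$ and have one or two edges. Then
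\[
\lambda_j\le1+\log W_j+2(d+1)\log(3+D_j).
\]
We have $\E W_j=O(1+\mu)$, and $\E D_j=O(\mu+\mu^2)$ since $\int\|u\|\,p(\|u\|)\,du<\infty$. Jensen's inequality finishes the proof.
\end{proof}

Let $A$ be the matrix obtained by sorting the columns of $C$ lexicographically and discarding their labels. Breaking ties by label assigns a definite node of $V'$ to each column of $A$. To recover $C$ from $A$, it is enough to learn the labels of the non-zero columns. Write $M_V=(M_i)_{i\in V}$.

\begin{lemma}
\label{lem:anon}
We have
\begin{align}
H(A|M_V)&\le N^2s^d(h^*+\omega(\delta))+O_\delta(N),\label{eq:Aup}\\
H(A|Z)&\ge N^2s^d(h^*-o(1))-O(N\eta).\label{eq:Alow}
\end{align}
\end{lemma}

\begin{proof}
Let $U$ record how many nodes of $V'$ lie in each box. It takes at most $2^{N+Q}$ values, and $Q=O_\delta(N)$. Since $A$ is unchanged by permutations of $V'$, its law given $(M_V,M_{V'})$ depends only on $(M_V,U)$. Therefore
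\[
H(A|M_V)\le H(U)+H(A|M_V,M_{V'})\le N+Q+H(C|M_V,M_{V'}),
\]
and \eqref{eq:boxes} gives \eqref{eq:Aup}.

Given $(A,Z)$, we can describe $C$ by naming each non-zero column from its first neighbour in $V$, with markers $\xi=Z$. So $H(C|A,Z)=O(N\eta)$ by Lemma~\ref{lem:name}. Now \eqref{eq:Alow} follows from $H(A|Z)=H(C|Z)-H(C|A,Z)$ and \eqref{eq:condent}.
\end{proof}

Call two matrices equivalent if they have the same multiset of rows and the same multiset of columns, and write $[C]$ for the class of $C$. The \textit{rewiring} $C'$ of $C$ is a uniform element of $[C]$, drawn with fresh randomness.

\begin{lemma}
\label{lem:rewire}
$H(C'|Z)\ge(1-o(1))N^2s^dh$.
\end{lemma}

\begin{proof}
The class $[C']=[C]$ determines $A$, so
\[
H(C'|Z)=H([C]\,|Z)+\E\log|[C]|\ge H(A|Z)+\E\log|[C]|.
\]
By \eqref{eq:Alow} and \eqref{eq:small}, it remains to show that
\begin{equation}
\label{eq:class}
\E\log|[C]|\ge N\mu\,\theta(\mu)\,\ell-o(N\mu h).
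\end{equation}

Suppose that $C$ has $a$ components isomorphic to one connected bipartite graph with at least one edge. Fix isomorphisms, all preserving the two sides. For a permutation $\sigma$ of $[a]$, use them to attach the $V$-side of the $i$th component to the $V'$-side of the $\sigma(i)$th. The result can be obtained from $C$ by permuting rows alone, and also by permuting columns alone. Different permutations give different matrices, and different isomorphism types can be treated simultaneously. Thus $|[C]|\ge\prod_\tau a_\tau!$, where $a_\tau$ counts the components of type $\tau$.

Let $F_k$ be the number of types with between one and $k$ edges, and let $\nu_k$ be the expected number of components of these types. The bound $a!\ge(a/e)^a$ and the convexity of $x\log x$ give
\begin{equation}
\label{eq:jensen}
\E\log|[C]|\ge\nu_k\log\frac{\nu_k}{eF_k}.
\end{equation}
Passing to subsequences, there are three cases.

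If $\mu$ is bounded, then $\theta(\mu)$ is bounded away from zero and $\log N=\ell+O(1)$. The expected number of edges is at most $N\mu$, so Lemma~\ref{lem:count} gives $\nu_k\ge N\mu(\theta(\mu)-1/k-o(1))$. For large fixed $k$, the logarithm in \eqref{eq:jensen} is therefore $\ell+O_k(1)$. Letting $n\to\infty$ and then $k\to\infty$ proves \eqref{eq:class}.

If $\mu\to\infty$ and $\mu\le\ln\ell$, take $k=1$. Wherever a node lies, it is joined to another given node with probability at most $cs^d$. Hence
\[
\nu_1\ge N^2\bar p\,(1-cs^d)^{2N}=(1-o(1))N\mu e^{-2\mu}.
\]
This is $(1-o(1))N\mu\theta(\mu)$ by Theorem~\ref{thm:theta}. It is also eventually at least $N/\ell^2$, so the logarithm in \eqref{eq:jensen} is at least $(1-o(1))\ell$. Again \eqref{eq:class} follows.

If $\mu>\ln\ell$, then $\theta(\mu)\ell\to0$ by Theorem~\ref{thm:theta}, and \eqref{eq:class} is trivial.
\end{proof}

\subsection{Theorem~\ref{thm:region}}

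Let $C_{lm}$ be the matrix of edges with rows $V_l$ and columns $V_m$. For the converse, we run the code on a graph of larger entropy that gives each encoder a view with the correct law. Entropy maximisation under marginal constraints plays a related role in coding with Byzantine sensors \cite{kt}.

\begin{lemma}
\label{lem:converse}
For any partition into blocks, equal or not, any zero-error code and any set $\Lambda$ of encoders,
\[
\sum_{l\in\Lambda}\E|\phi_l(B_l(G_n))|\ge\sum_{l\in\Lambda}H(G_n[V_l]\,|Z)+\sum_{l,m\in\Lambda,\ l<m}H(C'_{lm}|Z).
\]
\end{lemma}

\begin{proof}
Form $G'$ from $G_n$ by independently rewiring each $C_{lm}$ with $l<m$ in $\Lambda$. Fix $l\in\Lambda$ and condition on the positions $Z_{V_l}$ of its block. The columns $(X_{ij})_{i\in V_l}$, $j\notin V_l$, are then i.i.d.\ and independent of $G_n[V_l]$. So the probability of a view does not change when each $C_{lm}$ is replaced by an equivalent matrix. Uniform resampling within classes preserves such a law. Therefore $(Z_{V_l},B_l(G'))$ and $(Z_{V_l},B_l(G_n))$ have the same distribution, and encoder $l$ has the same expected length on $G'$ as on $G_n$.

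Let $V_\Lambda=\bigcup_{l\in\Lambda}V_l$. Condition on $Z$ and on all edge indicators with an endpoint outside $V_\Lambda$. This fixes the messages of the encoders outside $\Lambda$. The concatenated messages of $\Lambda$ must then be a prefix-free code for $G'[V_\Lambda]$, so their expected length is at least its conditional entropy. Given $Z$, the graphs $G_n[V_l]$, the matrices $C'_{lm}$ and the conditioned indicators are all independent. The entropy is therefore the stated sum. Both steps also allow the side information of Remark~\ref{rem:side}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Now $\mu=\Delta/L$ and $h=h_n$. It suffices to prove each part with an error $o(h)$ per encoder, along an arbitrary sequence of rate tuples, or of codes and sets $\Lambda$. We may pass to subsequences, so we assume one of the following:
\begin{itemize}
\item[(I)] $L$ is bounded. Then $\mu\gg\log n$, so $h\to h^*$.
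\item[(II)] $L\to\infty$ and $\mu$ is bounded away from zero.
\item[(III)] $\mu\to0$. Then $L\to\infty$ and $h\sim c\ell$.
\end{itemize}

\textit{1) Achievability.} We first share the pairs of blocks among the encoders. Put $u_l=LR_l/h-1/2$. Condition \eqref{eq:region} says that $\sum_{l\in\Lambda}u_l\ge\binom{|\Lambda|}2$ for all $\Lambda$. This is Hall's condition for assigning each pair to its two members, with capacities $u_l$. By the max-flow min-cut theorem, there are $\alpha_{lm}\ge0$ with
\[
\alpha_{lm}+\alpha_{ml}=1,\qquad\sum_{m\ne l}\alpha_{lm}\le u_l.
\]
In cases (II) and (III) we replace $u_l$ by $\lceil u_l\rceil$, which allows $\alpha_{lm}\in\{0,1\}$.

Let $a_l=\frac12+\sum_{m\ne l}\alpha_{lm}\le L$. In every case $a_lh/L\le R_l+o(h)$. It is therefore enough to construct a code with
\begin{equation}
\label{eq:goal}
\E|\phi_l(B_l(G_n))|\le a_lN^2s^dh+o(LN^2s^dh)
\end{equation}
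uniformly in $l$.

We use two standard devices. First, a finite variable $X$ can be coded given $Y$ with expected length at most $H(X|Y)+2$, by a prefix-free code defined on \textit{every} value of $X$. One uses a Shannon code, with a flag bit announcing a plain description for values of probability zero. Second, a string of length $k$ can be made self-delimiting with $O(\log(k+2))$ extra bits. By Jensen's inequality this costs $O(\log n)$ expected bits per use. Each encoder uses it a bounded number of times, so the cost is negligible in \eqref{eq:goal}.

In case (I), \eqref{eq:boxes} gives $H(C_{lm})\le2N\log Q+N^2s^d(h^*+\omega(\delta))$, and $H(G_n[V_l])$ is at most half of this bound. Encoders $l$ and $m$ both see $C_{lm}$, so they can compute the same codeword for it. They send complementary pieces of that word in proportions $\alpha_{lm}$ and $\alpha_{ml}$, up to rounding, each made self-delimiting. Encoder $l$ also sends $G_n[V_l]$. Since $N\log Q=o(N^2s^d)$, letting $\delta\to0$ slowly gives \eqref{eq:goal}.

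In case (III), encoder $l$ sends $G_n[V_l]$ and each $C_{lm}$ with $\alpha_{lm}=1$. It uses a single Shannon code designed for independent Bernoulli$(\bar p)$ indicators. The expected length is at most $a_lN^2h_2(\bar p)+1$. Since $h_2(\bar p)\sim cs^d\ell\sim s^dh$, this gives \eqref{eq:goal}.

In case (II), consider a pair with $\alpha_{lm}=1$. Both encoders know the sorted matrix $A_{lm}$ and the labels in $V_m$ of its columns. By a fixed rule depending only on $A_{lm}$, choose one \textit{root} column in each component that contains an edge. List the other non-zero columns so that each shares a neighbour with a root or an earlier column, designated its \textit{parent}.

For any possible value $b$ of $M_{V_l}$, encoder $l$ can form the following message:
\begin{itemize}
\item[(i)] the vector $b$, in $N\lceil\log Q\rceil$ bits;
\item[(ii)] the graph $G_n[V_l]$, coded as though $M_{V_l}=b$;
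\item[(iii)] for each $m$ with $\alpha_{lm}=1$, the matrix $A_{lm}$, coded as though $M_{V_l}=b$, and then the labels of its roots in $\lceil\log N\rceil$ bits each;
\item[(iv)] for each $k$ with $\alpha_{kl}=1$, the labels of the listed columns of $A_{kl}$, each named from its parent, with the centres of the boxes $b$ as markers.
\end{itemize}
The decoder first reads parts (i)--(iii) of all messages. It then knows every sorted matrix and every root, so it can read the parts (iv) and recover the graph. This works for every graph and every choice of the vectors $b$.

Encoder $l$ chooses the $b$ that gives the shortest message, and makes that message self-delimiting. It does not know $M_{V_l}$, but its choice is at least as good as $b=M_{V_l}$. We may thus bound the expected length using the true boxes.

Parts (i) and (ii) cost $O_\delta(N\ell)+O(N^2s^d)=o(LN^2s^d)$. Part (iv) costs $O(LN\eta)$ by Lemma~\ref{lem:name}. For part (iii), note that $\kappa\le N$, that $\log N=\ell+O(\eta)$ and that $s\ell\to0$. By \eqref{eq:Aup} and Lemma~\ref{lem:count}, each pair costs at most
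\[
N^2s^d(h^*+\omega(\delta))+\ell\,\E\kappa+O_\delta(N\eta)=N^2s^d(h+\omega(\delta)+o(1))+O_\delta(N\eta).
\]
Using \eqref{eq:small} and letting $\delta\to0$ slowly, we obtain \eqref{eq:goal}.

\textit{2) Converse.} We must show that
\begin{equation}
\label{eq:convgoal}
\sum_{l\in\Lambda}R_l\ge\frac{|\Lambda|^2h}{2L}-o(h|\Lambda|).
\end{equation}
In cases (I) and (II), Lemmas~\ref{lem:rewire} and \ref{lem:converse} and estimate \eqref{eq:condent} give
\[
\sum_{l\in\Lambda}R_l\ge(1-o(1))\,\frac{|\Lambda|^2h-|\Lambda|(h-h^*)}{2L}.
\]
In both cases $(h-h^*)/L=o(h)$, which proves \eqref{eq:convgoal}.

In case (III), inequality \eqref{eq:convgoal} is trivial if $|\Lambda|=o(L)$, so assume that $|\Lambda|/L$ is bounded away from zero. Fix $\mu_0>0$ and let $g=\lceil\mu_0/\mu\rceil$. Form $q=\lfloor|\Lambda|/g\rfloor$ disjoint groups of $g$ encoders from $\Lambda$. Here $q\to\infty$, because $L\mu=\Delta\to\infty$.

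Merge each group into one encoder that concatenates the messages of its members. This is a zero-error code for a coarser partition, and the merged blocks have parameter $g\mu\to\mu_0$. Lemmas~\ref{lem:rewire} and \ref{lem:converse}, with $\theta(g\mu)\ge e^{-2g\mu}$, give
\[
\sum_{l\in\Lambda}\E|\phi_l(B_l(G_n))|\ge(1-o(1))\binom q2(gN)^2s^d\,ce^{-2\mu_0}\ell=(e^{-2\mu_0}-o(1))\frac{|\Lambda|^2N^2s^dh}{2}.
\]
Dividing by $N(n-1)s^d$ and letting $\mu_0\to0$ proves \eqref{eq:convgoal}.
\end{proof}

\subsection{Theorem~\ref{thm:threshold}}

The tuple $R_l=h_n/2$ satisfies \eqref{eq:region}, with equality for $\Lambda=[L]$. Theorem~\ref{thm:region} therefore gives $T(n,L)\sim\binom n2s^dh_n$, and \eqref{eq:ratio} follows from \eqref{eq:entropy}.

By Theorem~\ref{thm:theta}, we always have $\theta(\Delta/L)\ell\ge e^{-x_n}$. If $x_n$ is bounded below, then $\Delta/L\to\infty$ and the two sides are asymptotically equal. This proves statements 1 and 2.

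The Erd\H{o}s--R\'enyi entropy is $\binom n2h_2(\bar p)\sim\binom n2s^dc\ell$, so the ratio of $T(n,L)$ to it is $\theta(\Delta/L)+o(1)$. By the inequalities in Theorem~\ref{thm:theta}, this tends to one exactly when $\Delta/L\to0$. \qed

\begin{remark}
The unbounded loss is caused by the zero-error requirement. If a vanishing error probability is allowed, the hashing argument of \cite[Theorem 1]{mprt} needs only $O(\Delta)$ bits per node, and so $O(H(G_n))$ in total, for any $L$.

To apply it, use box centres with $\delta=1$ as markers. Let $y_{ij}$ be minus the logarithm of the Bernoulli$(w_{ij}/2)$ probability of $X_{ij}$. Call a graph \textit{light} if some choice of boxes gives $\sum_jy_{ij}\le a\Delta$ for all $i$. Induced subgraphs of light graphs are light, and there are at most $(Q2^{a\Delta})^k$ light graphs on $k$ given nodes. With the true boxes, the $y_{ij}$ are independent given $Z_i$, and $\E[2^{y_{ij}/(d+1)}|Z_i]\le1+O(s^d)$. So for a large constant $a$, Markov's inequality shows that $G_n$ is light with high probability.

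Hash each neighbourhood independently to $\lceil a\Delta+\log Q+2\log n\rceil$ bits. A light graph whose neighbourhoods differ from those of $G_n$ exactly on a set $S$ is determined by its restriction to $S$. The error probability is thus at most $o(1)+\sum_{S\ne\emptyset}n^{-2|S|}=o(1)$.
\end{remark}

\section{Conclusion}
\label{sec:conc}

Under Assumption~\ref{ass}, we have found the leading-order zero-error rate region of the SRGG for every number of equal blocks. Beyond the entropy, the encoders must spend about $\log(1/s^d)$ bits on each component, other than an isolated node, of each graph between two blocks. At high intensity these components are mostly isolated edges, which places the threshold at $L\sim2\Delta/\ln\ln(1/s)$.

Several questions remain. Our cluster estimate uses $d\ge2$, and on a line, gaps between points may move the threshold. The encoders search over all box assignments, so it would be useful to reach the same rates in polynomial time. It would also be interesting to know how small a positive error probability must be before the cost of zero-error coding appears.

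\end{document}
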